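# Learning in Society When Tastes Differ

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuum of agents face the same multi-armed bandit, and in each period every agent sees the action of a randomly drawn partner. Camargo (2006) shows that, with two arms, identical preferences, and sufficiently varied priors, the population ends up on the better arm. We extend this theorem to any number of arms and to agents with different, unobserved tastes. Agents need only agree on how the possible types of each arm are ranked. In every equilibrium, almost every agent then settles on her own best arm, and her probability of a mistake falls exponentially. Without the common ranking, learning can fail for an open set of parameters. We also prove complete learning with a continuum of types, given a common prior, additive tastes, and either sufficiently varied tastes or sufficiently informative outcomes.

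JEL Classification: C73, D82, D83.

Key words: Multi-Armed Bandit, Social Learning, Heterogeneous Preferences, Confounded Learning.

## 1 Introduction

Someone who experiments alone may abandon the best arm of a bandit for good (Rothschild, 1974). Camargo (2006, Theorem 2) shows that a large society escapes this fate if its members see one another's actions and start from sufficiently varied priors. In his model, all agents have the same reward function and each arm has finitely many possible types. This paper relaxes both restrictions.

Patients may all want a treatment to work and still weigh its cost and side effects differently. In such a population several arms stay in use forever, and a partner's choice may reflect either his taste or his information. Repeated meetings still reveal the long-run share of each arm. These shares, however, include the agents who have settled on the wrong arm. Mistakes could therefore make the shares coincide in two different states, and the coincidence could in turn protect the mistakes from correction.

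Theorem 1 rules this out under one restriction on tastes: an increase in the type of an arm does not make that arm worse for anybody. Apart from the exclusion of ties, comparisons across arms are unrestricted, as is the distribution of tastes. Priors may be correlated across arms and discount factors may differ. Camargo's theorem is the case of two arms and one taste. We also obtain an exponential rate of convergence, which is in general the right order. Proposition 1 shows that the restriction on tastes cannot be dropped, even generically.

Theorem 2 allows arbitrary sets of real types, with a common prior and additive tastes. It covers normal arms with a normal prior for every distribution of tastes, including identical ones. It also covers Bernoulli arms with beta priors when tastes have full support, however small their scale.

The closest work is Camargo (2014), the published version of the 2006 paper. It treats multi-armed bandits and derives efficiency from long-run conformity, a property established for finitely many players by Aoyagi (1998). Conformity is unavailable when tastes differ. Cunha and Monte (2023) show, in a two-armed setting, that diversity of preferences can produce complete learning.¹ That idea, which also appears in the sequential model of Goeree, Palfrey, and Rogers (2006), underlies part (a) of Theorem 2. Theorem 1 requires no such diversity. The failure in Proposition 1 is a bandit counterpart of the confounded learning of Smith and Sørensen (2000). Recovering qualities from shares recalls Berry (1994), but our shares are generated by agents who do not know the qualities themselves.

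Sections 2 and 3 set up the game. Section 4 studies a single agent, Section 5 contains the main results, and Section 6 concludes. Proofs not given in the text are in the appendices.

*Conventions.* The indicator of an event $B$ is $I_B$. Vectors are compared coordinate by coordinate. A random variable is called measurable with respect to a $\sigma$-algebra if it almost surely equals a variable that is.

¹ Our descriptions of Camargo (2014) and of Cunha and Monte (2023) rest on their abstracts and keywords.

## 2 The Model

Periods are $t=0,1,\dots$, agents are $i\in[0,1]$ with Lebesgue measure, and arms are $j\in A=\{1,\dots,N\}$. Arm $j$ has an unknown type $\theta_j$ in a Borel set $\Theta_j\subseteq\mathbb R$. The state $\theta=(\theta_j)$ lies in a Borel set $\Theta\subseteq\prod_j\Theta_j$.

Each use of arm $j$ produces an independent outcome with law $\mu_j(\theta_j)$ on a Polish space. The map $x\mapsto\mu_j(x)$ is measurable and one-to-one. In each period an agent chooses an arm, sees its outcome, and sees the current action of a randomly drawn partner. She sees nothing else about him. As in Camargo (2006), the period-zero arm is drawn uniformly at random.

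Agent $i$ has a prior $\pi^i$, a discount factor $\beta_i\in[0,1)$, and her own reward function of the arm and the outcome. Her expected reward from arm $j$ when its type is $x$ is $u^i_j(x)$. These objects are measurable in $i$. We write $b_i(\theta)$ for her best arm at $\theta$.

The first environment is defined by three assumptions.

ASSUMPTION 1. *Each $\Theta_j$ is finite, and every prior gives positive probability to every state in $\Theta$.*

ASSUMPTION 2. *$u^i_j(x)\ne u^i_k(x')$ for all $i$, all $j\neq k$, and all $x\in\Theta_j$, $x'\in\Theta_k$.*

ASSUMPTION 3. *Every function $u^i_j$ is nondecreasing.*

Assumption 3 holds, for instance, if each arm's outcome laws are ordered by first-order stochastic dominance and all agents like higher outcomes. Risk attitudes and arm-specific costs can then be arbitrary. Camargo's model satisfies Assumptions 1–3 once each type is labelled by its expected reward.

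The second environment replaces all three with the following.

ASSUMPTION 4. *The agents have a common prior $\pi$ under which $\theta$ has a finite mean, and $u^i_j(x)=x+\tau^i_j$ for a taste vector $\tau^i\in\mathbb R^N$. For almost every $i$, the $N$ numbers $\theta_j+\tau^i_j$ are $\pi$-almost surely distinct.*

## 3 Preliminaries

A behavior strategy maps an agent's past actions, outcomes, and meetings into a lottery over arms. A profile is a family of behavior strategies that is jointly measurable in the agent and the history.

Let $m_t(j|\theta)$, measurable in $\theta$, be the fraction of agents who choose $j$ in period $t$ and state $\theta$. Given $\theta$, the action an agent sees in period $t$ has law $m_t(\cdot|\theta)$. It is independent of her past and of her current action and outcome.

Her strategy and the sequence $(m_t)$ determine a law $Q^i_\theta$ on infinite histories. Drawing $\theta$ from $\pi^i$ gives a joint law $Q^i$, with expectation $\mathrm E^i$. Let $a_t$ be her period-$t$ action, and let $\mathcal F_t$ be generated by $a_t$ and her history before period $t$. Let $\mathcal F_\infty$ be generated by her whole history. Her posterior given $\mathcal F_t$ is $\pi_t$.

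**Definition.** *An equilibrium is a profile and a sequence $(m_t)$ such that:*

1. *$m_t(j|\theta)=\int Q^i_\theta(a_t=j)\,di$ for all $t$, $j$, and $\theta$.*
2. *For almost every $i$ and every $t\geq1$, almost surely under $Q^i$, no other way of playing from period $t$ on, randomized or not, gives her a higher expected discounted reward conditional on $\mathcal F_t$.*

For $\beta_i>0$, the second condition follows from optimality as of period one. For $\beta_i=0$, it is sequential rationality on the path of play. Like Camargo's theorem, our results describe all equilibria and do not address existence.

## 4 The Individual Learning Problem

Fix an equilibrium. We first describe what an agent eventually knows, and then give conditions on her beliefs that determine her behavior. The proofs are in Appendix A.

### 4.1 Learning

Write $K=k$ if the agent chooses $k$ in all sufficiently late periods, and say that she *settles* on $k$. Define

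$$\sigma_i(k|\theta)=Q^i_\theta(K=k),\qquad \alpha_k(\theta)=\int\sigma_i(k|\theta)\,di .$$

We write $\alpha$ for the random vector $\alpha(\theta)$.

**Lemma 1.** *In either environment, the following hold for almost every $i$, almost surely under $Q^i$.*

*(a) The agent settles on an arm $K$, and $\theta_K$ is $\mathcal F_\infty$-measurable.*

*(b) $u^i_K(\theta_K)=\max_j\mathrm E^i[u^i_j(\theta_j)\mid\mathcal F_\infty]$.*

*(c) $m_t(\cdot|\theta)\to\alpha$, and $\alpha$ is $\mathcal F_\infty$-measurable.*

Thus an agent learns the type of her own arm and the long-run shares. Part (b) is the familiar myopic optimality of limit actions; see Easley and Kiefer (1988) and Rosenberg, Solan, and Vieille (2009).

### 4.2 Characterization

Suppose Assumptions 1–3 hold. Let $\Delta_i>0$ and $R_i$ be the smallest and largest values of $|u^i_j(x)-u^i_k(x')|$ with $j\ne k$. Put

$$\eta_i=\frac{(1-\beta_i)\Delta_i}{R_i+\Delta_i}.$$

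**Lemma 2.** *For almost every $i$, almost surely, the following hold whenever $t\geq 1$, $D\subseteq\Theta$, and $\pi_t(D)>1-\eta_i$.*

*(a) If $k$ is her best arm throughout $D$, then $a_t=k$.*

*(b) If $\theta_k$ is constant on $D$ and one fixed arm is better for her than $k$ throughout $D$, then $a_t\ne k$.*

Call agent $i$ *confident of* $\theta$ if $\pi^i(\theta)>1-\eta_i$.

**Lemma 3.** *For almost every $i$ who is confident of $\theta$, $\sigma_i(b_i(\theta)|\theta)>0$.*

Lemmas 2(a) and 3 are versions of Theorem 1 and Lemma 6 in Camargo (2006). The latter draws on Banks and Sundaram (1992).

## 5 Long Run Behavior

### 5.1 Finitely Many Types

Suppose Assumptions 1–3 hold. Classify the agents by how they compare $u^i_j(x)$ with $u^i_k(x')$, for all $j\ne k$ and all types $x,x'$. There are finitely many classes, and we call those of positive mass *groups*. Group $g$ has mass $w_g$. We use $u^g_j$ and $b_g$ for the rewards and the best arm of a fixed member. The function $b_g$ is defined on all of $\prod_j\Theta_j$ and is shared by the whole group.

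The *full support assumption* holds if, for each state, every group contains a positive mass of agents who are confident of that state. It is satisfied when priors are distributed independently of rewards and discount factors and meet Camargo's assumption of the same name.

**Theorem 1.** *Suppose Assumptions 1–3 and the full support assumption hold. In every equilibrium and every state $\theta$, the fraction of agents who choose their own best arm converges to one. Moreover, for almost every $i$,*

$$Q^i_\theta\big(a_t\neq b_i(\theta)\big)=O(e^{-\gamma t}),$$

*where $\gamma>0$ depends only on the outcome laws and the distribution of tastes.*

The implied constant may depend on the agent and the equilibrium. It follows that an agent's expected number of mistakes over her lifetime is finite.

The exponential order cannot be improved in general. Suppose the likelihood ratios of outcomes are bounded and every arm is best for some group in every state. By induction on $t$, the support of $m_t(\cdot|\theta)$ does not depend on $\theta$. Since the limit shares are positive, the likelihood ratios of meetings are bounded uniformly in $t$. If $b_i(\theta')\ne b_i(\theta)$, there is then a constant $M$ with

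$$Q^i_\theta(a_t\ne b_i(\theta))\ge e^{-Mt}\,Q^i_{\theta'}(a_t=b_i(\theta')),$$

and the last probability tends to one.

The next result, proved in Appendix C, shows that the common ranking is needed.

**Proposition 1.** *There is a two-armed economy satisfying Assumptions 1 and 2 and the full support assumption with the following property. In one state, in every equilibrium, at least 4% of the agents never use their best arm. A positive fraction still never use it after small changes in the group masses and in the densities of priors.*

The proof of Theorem 1 examines a set of states with the same long-run shares. We isolate the properties it uses. A *configuration* consists of a finite nonempty index set $C$, vectors $\theta^c\in\prod_j\Theta_j$, and lotteries $\sigma^c_g$ over arms, one for each $c\in C$ and each group $g$, such that:

- **(C1)** The share $\sum_g w_g\sigma^c_g(k)$ of each arm $k$ does not depend on $c$.
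- **(C2)** If $\sigma^c_g(k)>0$ and $j\ne k$, there is a *witness* $c'\in C$ with $\theta^{c'}_k=\theta^c_k$ and $u^g_k(\theta^c_k)>u^g_j(\theta^{c'}_j)$.
- **(C3)** $\sigma^c_g(b_g(\theta^c))>0$ for all $g$ and $c$.

Its *floor* is the vector $\ell$ with $\ell_k=\min_c\theta^c_k$. The floor need not be a possible state.

**Lemma 4.** *Every configuration has the following properties.*

*(a) If $\theta^c_k=\ell_k$, then $\sigma^c_g(k)=1$ when $b_g(\ell)=k$, and $\sigma^c_g(k)=0$ otherwise.*

*(b) $\sigma^c_g(b_g(\theta^c))=1$ for all $g$ and $c$.*

The proof is in Appendix B. To see the idea, consider an agent who stays with arm $k$ when it has its lowest type. She must prefer $k$ at the floor. The share of $k$ is therefore at most the share it would have at the floor under full information. Both sets of shares add up to one, so they are equal. This count resembles the decomposition lemma of matching theory (Roth and Sotomayor, 1990).

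We then work upward, as Camargo (2006) does. With different tastes, there is no common ordering of all the arms' types along which to proceed, and groups may trade places as several arms improve. The proof identifies a set of arms whose types must leave the floor together and raises them at once.

**Proof of Theorem 1.** *Convergence.* Fix a value $\alpha^\circ$ of the share vector and let $C=\{\theta\in\Theta:\alpha(\theta)=\alpha^\circ\}$. For $\theta\in C$, let $\sigma^\theta_g$ be the average of $\sigma_i(\cdot|\theta)$ over group $g$. Condition (C1) holds by construction. Condition (C3) follows from Lemma 3 and the full support assumption.

For (C2), suppose group $g$ settles on $k$ with positive probability in a state of $C$ whose $k$th coordinate is $x$. Choose a member $i$ who does so and to whom Lemma 1 applies. The event

$$H=\{K=k,\ \theta_k=x,\ \alpha=\alpha^\circ\}$$

is $\mathcal F_\infty$-measurable and has positive $Q^i$-probability. By Lemma 1(b), for each $j\neq k$,

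$$\mathrm E^i\big[(u^i_k(x)-u^i_j(\theta_j))I_H\big]\ge0.$$

Hence some $\theta'\in C$ has $\theta'_k=x$ and $u^i_k(x)\ge u^i_j(\theta'_j)$. The inequality is strict by Assumption 2, and the whole group shares it.

Lemma 4(b) now shows that almost every agent almost surely settles on her best arm. Dominated convergence gives the first assertion.

*Rate.* Fix a state $\theta$ and an agent $i$ in a group $g$, and write $b=b_g(\theta)$. For each arm $k$, let

$$D_k=\{\theta'\in\Theta:\alpha(\theta')=\alpha(\theta),\ \theta'_k=\theta_k\}.$$

With every group on its best arm, $D_k$ is a configuration in which each state is its own witness. Let $\ell$ be its floor. By Lemma 4(a), arm $k$ is best for $g$ at any given state of $D_k$ if and only if $b_g(\ell)=k$.

So $b$ is best throughout $D_b$. For $k\ne b$, we have $b_g(\ell)\ne k$, and monotonicity implies that $b_g(\ell)$ beats $k$ throughout $D_k$. Lemma 2 gives, for $t\geq1$,

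$$\pi_t(D_k)>1-\eta_i\ \Longrightarrow\ \begin{cases}a_t=b&\text{if }k=b,\\ a_t\ne k&\text{if }k\ne b.\end{cases}\tag{1}$$

The Hellinger affinity of two laws with densities $p,q$ is $\int\sqrt{pq}$. It is less than one when the laws differ. Choose $\rho\in(0,1)$ larger than the affinity of any two distinct outcome laws of the same arm, and larger than that of any two distinct values of $\alpha$. The values of $\alpha$ are the full-information shares, so $\rho$ depends only on outcome laws and tastes.

Take $\theta'\notin D_k$. Let $L_t$ be the likelihood ratio of $\theta'$ to $\theta$ for the history before period $t$. Let $n_k(t)$ count the uses of $k$ in that history. Under $Q^i_\theta$, the conditional mean of $\sqrt{L_{t+1}}$ given $\mathcal F_t$ is $\sqrt{L_t}$ times two affinities, one for the outcome and one for the meeting.

If $\theta'_k\ne\theta_k$, then $\rho^{-n_k(t)}\sqrt{L_t}$ is a supermartingale. Otherwise $\alpha(\theta')\neq\alpha(\theta)$, so the meeting affinity is eventually below $\rho$ and $\sqrt{L_t}$ has mean $O(\rho^t)$. Since $n_k(t)\le t$, the mean of $\rho^{-n_k(t)}\sqrt{L_t}$ is bounded in both cases.

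We have $\pi_t(\theta')\le L_t/\pi^i(\theta)$. Markov's inequality and a sum over $\theta'\notin D_k$ therefore give a constant $M_i$ such that, for all $k,t,n$,

$$Q^i_\theta\big(n_k(t)\ge n,\ \pi_t(D_k)\le1-\eta_i\big)\le M_i\rho^n.\tag{2}$$

Fix $T\ge N$ and put $n=\lfloor T/N\rfloor$. Except with probability at most $NTM_i\rho^n$, none of the events in (2) occurs for $k\in A$ and $1\le t\le T$. In that case, (1) implies that each arm other than $b$ is used at most $n$ times before $T$. Then $n_b(T)\ge n$, and (1) gives $a_T=b$. Any positive $\gamma<N^{-1}\log(1/\rho)$ has the required property. $\square$

### 5.2 Arbitrary Sets of Types

The induction behind Lemma 4 cannot be run on a continuum of types. Under Assumption 4, an accounting argument takes its place.

Say that arm $j$ has *separating tails* if there are measurable sets $Y_n$ of outcomes whose probabilities $p_n(x)=\mu_j(x)(Y_n)$ satisfy

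$$\frac{\sup_{x\le x_1}p_n(x)}{\inf_{x\ge x_2}p_n(x)}\longrightarrow0,$$

with positive denominators. Here $x$ ranges over $\Theta_j$, and the condition is required for all $x_1<x_2$ for which both ranges are nonempty.

Normal outcomes with known variance, Poisson outcomes, and exponential outcomes, each indexed by the mean, have this property with $Y_n=[n,\infty)$. The condition is modelled on the excludability condition of Kartik, Lee, Liu, and Rappoport (2024).

**Theorem 2.** *Suppose Assumption 4 holds, together with at least one of the following:*

*(a) the distribution of $\tau^i$ has full support in $\mathbb R^N$;*

*(b) every arm has separating tails.*

*Then in every equilibrium, for $\pi$-almost every state, the fraction of agents who choose their own best arm converges to one.*

Some condition like (a) or (b) is needed. With identical tastes and bounded likelihood ratios, a pessimistic common prior can end all experimentation, as in the example that follows Theorem 2 of Camargo (2006).

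Let $\mathrm E$ denote expectation under $\pi$, and put $\bar\theta=\mathrm E[\theta|\alpha]$ and $z=\theta-\bar\theta$. The key step is that, given the shares, an agent's long-run choice does not depend on her luck.

**Lemma 5.** *Suppose Assumption 4 holds. For almost every $i$, there is a measurable function $k_i$ such that, almost surely, $K=k_i(\alpha)$ and this arm maximizes $\bar\theta_j+\tau^i_j$ over $j$.*

The proof is in Appendix D. Each agent gains weakly from using information beyond the shares, but with the shares fixed these gains sum to zero. The reasoning is in the spirit of the no-trade theorem of Milgrom and Stokey (1982) and the imitation argument of Banerjee and Fudenberg (2004).

**Proof of Theorem 2.** Consider an agent to whom Lemmas 1 and 5 apply, and let $D_{ik}=\{k_i(\alpha)=k\}$. On $D_{ik}$ she learns both $\alpha$ and $\theta_k$. Lemma 1(b) therefore gives

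$$\mathrm E^i\big[(\theta_j+\tau^i_j-\theta_k-\tau^i_k)\,I_{D_{ik}\cap B}\,W\big]\le0\tag{3}$$

for every event $B$ determined by $(\alpha,\theta_k)$ and every bounded, nonnegative, $\mathcal F_\infty$-measurable $W$.

*Case (a).* Fix $j\neq k$. Taking $W=1$ in (3) yields

$$\mathrm E[z_j-z_k\mid\alpha,\theta_k]\le(\bar\theta_k+\tau^i_k)-(\bar\theta_j+\tau^i_j)\quad\text{almost surely on }D_{ik}.\tag{4}$$

Choose countably many such agents whose tastes are dense in $\mathbb R^N$. Outside a single null set of states, (4) and the maximizing property of $k_i$ hold for all of them.

Fix a state outside this set and an $\varepsilon>0$. For one of the chosen agents, $k$ is the unique maximizer of $\bar\theta+\tau^i$ and leads $j$ by less than $\varepsilon$. The left side of (4) does not depend on $i$, so it is almost surely nonpositive. Its mean is zero, and hence it vanishes almost surely.

Since $z_k$ is a function of $(\alpha,\theta_k)$, we get $\mathrm E[(z_j-z_k)\arctan z_k]=0$. The same holds with $j$ and $k$ exchanged, so

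$$\mathrm E\big[(z_j-z_k)(\arctan z_j-\arctan z_k)\big]=0.$$

The integrand is positive unless $z_j=z_k$. Thus all coordinates of $z$ agree almost surely, and $\bar\theta+\tau^i$ and $\theta+\tau^i$ have the same maximizer. Lemma 5 gives $K=b_i(\theta)$.

*Case (b).* Suppose that $j$ is better than $k$ for agent $i$ on a subset of $D_{ik}$ of positive probability. Put $\zeta=\theta_k+\tau^i_k-\tau^i_j$. There are rationals $x_1<x_2$ such that

$$q=\pi\big(D_{ik}\cap\{\zeta\le x_1,\ \theta_j\ge x_2\}\big)>0.$$

Let $B=\{\zeta\le x_1\}$. On $B$, the difference $\theta_j-\zeta$ can be negative only if $\theta_j\le x_1$. If $\Theta_j$ has no such element, (3) fails with $W=1$.

Otherwise, let $W$ be $N$ times the indicator that the agent draws arm $j$ in period zero and obtains an outcome in $Y_n$. Then $\mathrm E^i[W|\theta]=p_n(\theta_j)$, and (3) gives

$$0\ \ge\ q\,(x_2-x_1)\inf_{x\ge x_2}p_n(x)-\mathrm E|\theta_j-\zeta|\,\sup_{x\le x_1}p_n(x).$$

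This is false for large $n$. So again $K=b_i(\theta)$ almost surely.

In both cases, Fubini's theorem and dominated convergence finish the proof. $\square$

In case (a), the shares reveal every difference $\theta_j-\theta_k$. An agent also learns the type of her own arm, so she learns the entire state.

## 6 Conclusion

A society can overcome the Rothschild effect even when its members want different things and cannot see one another's tastes. With finitely many types and sufficiently varied priors, it is enough that they agree on what counts as an improvement of each arm. Without that agreement, their mistakes can hide the state permanently. Our result for a continuum of types uses a common prior and additive tastes, and we leave open how far these two conditions can be relaxed.

## Appendix A

**Proof of Lemma 1.** Let $E_j$ be the event that the agent uses $j$ infinitely often. Given $\theta$, her successive outcomes from $j$ can be read from an i.i.d. sequence with law $\mu_j(\theta_j)$. On $E_j$, their empirical distribution almost surely converges weakly to that law. A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Corollary 15.2). Hence $\theta_jI_{E_j}$ is $\mathcal F_\infty$-measurable.

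For $t\le\infty$, put $s_{j,t}=\mathrm E^i[u^i_j(\theta_j)|\mathcal F_t]$ and $s_t^*=\max_js_{j,t}$. From period $t\geq1$ on, the agent could keep using an arm that attains $s_t^*$. Conditional on $\mathcal F_\infty$, the mean reward of any arm she actually uses has expectation at most $s^*_\infty$. Optimality thus gives

$$\frac{s^*_t}{1-\beta_i}\le s_{a_t,t}+\frac{\beta_i}{1-\beta_i}\mathrm E^i[s^*_\infty|\mathcal F_t].$$

By martingale convergence, $s_{j,t}\to s_{j,\infty}$ and $\mathrm E^i[s^*_\infty|\mathcal F_t]\to s^*_\infty$ almost surely. Taking limits along the periods in which $j$ is used, we obtain

$$s^*_\infty=s_{j,\infty}=u^i_j(\theta_j)\quad\text{on }E_j.$$

Ties have probability zero, so exactly one $E_j$ occurs. This proves (a) and (b).

It follows that almost all agents almost surely settle in every state under Assumption 1. By Fubini's theorem, the same holds in $\pi$-almost every state under Assumption 4. In these states, dominated convergence gives $m_t(\cdot|\theta)\to\alpha(\theta)$. The partners' actions are independent given $\theta$, so the strong law shows that their empirical frequencies converge to $\alpha(\theta)$. This proves (c). $\square$

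**Proof of Lemma 2.** In (a), an agent who is about to choose an arm other than $k$ can choose $k$ forever instead.

In (b), let $x$ be the value of $\theta_k$ on $D$. An agent who is about to choose $k$ can choose the better arm and draw a fictitious outcome from $\mu_k(x)$. She then continues as if she had chosen $k$ and seen that outcome. In every state of $D$, this leaves the law of her later actions unchanged.

Each deviation gains at least $\Delta_i$ in every state of $D$ and loses at most $R_i/(1-\beta_i)$ in every other state. Its expected gain is therefore strictly greater than

$$\Delta_i(1-\eta_i)-\frac{R_i\eta_i}{1-\beta_i}\ge0,$$

which contradicts optimality. $\square$

**Proof of Lemma 3.** Under $Q^i$, the process $1-\pi_t(\theta)$ is a nonnegative martingale that starts below $\eta_i$. By the maximal inequality, the event $H$ that it stays below $\eta_i$ forever has positive probability. Then

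$$\pi^i(\theta)\,Q^i_\theta(H)=\mathrm E^i[I_H\,\pi_\infty(\theta)]\ge(1-\eta_i)\,Q^i(H)>0.$$

By Lemma 2(a), on $H$ the agent chooses $b_i(\theta)$ from period one on. $\square$

## Appendix B

**Proof of Lemma 4.** Write $\alpha_k$ for the share in (C1). For a vector $v$ of types, let $S_k(v)$ be the total mass of the groups with $b_g(v)=k$.

(a) Suppose $\theta^c_k=\ell_k$. If $\sigma^c_g(k)>0$, then (C2) and monotonicity give $b_g(\ell)=k$. Such an index $c$ exists for each $k$, so $\alpha_k\le S_k(\ell)$ for all $k$. Both sides sum to one, and hence $\alpha_k=S_k(\ell)$. This forces $\sigma^c_g(k)=1$ for every group with $b_g(\ell)=k$.

(b) Call $h(g)=b_g(\ell)$ the *home arm* of $g$. Part (a) and (C3) give

$$\theta^c_{h(g)}=\ell_{h(g)}\ \Longrightarrow\ \sigma^c_g(h(g))=1\ \text{ and }\ b_g(\theta^c)=h(g).\tag{B.1}$$

We argue by induction on $\sum_k|\{\theta^c_k:c\in C\}|$. If every arm takes a single value, (B.1) is the claim. Otherwise, let $A^+$ be the set of arms that take several values. For $k\in A^+$, let $v_k$ be the second-lowest value.

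*Step 1: Arms that rise together.* For $k\in A^+$ and $j\ne k$, draw an arrow $k\to j$ if some group with home arm $j$ has $u^g_k(v_k)>u^g_j(\ell_j)$. By (B.1) and monotonicity,

$$k\to j\ \text{ and }\ \theta^c_k>\ell_k\ \Longrightarrow\ \theta^c_j>\ell_j.\tag{B.2}$$

In particular, all arrows end in $A^+$. Choose a strongly connected component $J\subseteq A^+$ that no arrow leaves. Let $\ell'$ equal $v_k$ for $k\in J$ and $\ell_k$ otherwise.

By (B.2), every index $c$ is of one of two kinds. It is *low* if $\theta^c_k=\ell_k$ for all $k\in J$, and *high* if $\theta^c\ge\ell'$.

Call $g$ an *insider* if $h(g)\in J$ and an *outsider* otherwise. Since no arrow leaves $J$ and there are no ties,

$$u^g_{h(g)}(\ell_{h(g)})>u^g_k(v_k)\quad\text{for every outsider }g\text{ and every }k\in J.\tag{B.3}$$

An insider's home arm beats every arm outside $J$ at $\ell$, and hence also at $\ell'$. Thus $b_g(\ell')\in J$ exactly for the insiders, and

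$$\sum_{k\in J}S_k(\ell')=\sum_{k\in J}S_k(\ell)=\sum_{k\in J}\alpha_k.$$

For $k\in J$, take $c$ with $\theta^c_k=v_k$. Every index with this $k$th coordinate is high. By (C2), $\sigma^c_g(k)>0$ then implies $b_g(\ell')=k$. So $\alpha_k\le S_k(\ell')$, and the last display yields

$$S_k(\ell')=\alpha_k\quad\text{for all }k\in J.\tag{B.4}$$

*Step 2: A smaller configuration.* Let $\tilde\theta^c$ be the coordinatewise maximum of $\theta^c$ and $\ell'$. Only low indices change. If $g$ is an insider and $c$ is low, let $\tilde\sigma^c_g$ put probability one on $b_g(\ell')$. In all other cases, let $\tilde\sigma^c_g=\sigma^c_g$. Each arm in $J$ now takes one value fewer. We verify the three conditions.

*(C1).* At a low index, part (a) shows that under $\sigma$ insiders use only arms in $J$ and outsiders use none of them. By (B.4), reassigning the insiders preserves all shares.

*(C3).* Let $c$ be low. By (B.1), an insider's home arm beats all arms outside $J$ at $\theta^c$. Her best arm at $\tilde\theta^c$ therefore lies in $J$ and equals $b_g(\ell')$. By (B.3), an outsider's best arm lies outside $J$ at both $\theta^c$ and $\tilde\theta^c$, and so is unchanged.

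*(C2).* Suppose $\tilde\sigma^c_g(k)>0$ and $j\ne k$. If $g$ is an insider and $c$ is low, then $k=b_g(\tilde\theta^c)$ and $c$ is its own witness.

In the other cases $\sigma^c_g(k)>0$, so the original configuration has a witness $c'$. We have $\tilde\theta^{c'}_k=\tilde\theta^c_k\ge\theta^c_k$. Thus $c'$ remains a witness if its $j$th coordinate is unchanged. It remains to consider the case in which $c'$ is low and $j\in J$.

In that case $k\notin J$. Otherwise $\theta^c_k=\theta^{c'}_k=\ell_k$, so $c$ would be low and, by (a), $g$ would be an insider.

Next, writing $h=h(g)$, we have

$$u^g_k(\theta^c_k)\ge u^g_h(\ell_h).\tag{B.5}$$

This follows from monotonicity if $h=k$, and from (C2) and monotonicity if $h\ne k$. If $g$ were an insider, (B.1) at the low index $c'$ would give the opposite strict inequality. So $g$ is an outsider. Then (B.5) and (B.3) give

$$u^g_k(\tilde\theta^c_k)>u^g_j(v_j)=u^g_j(\tilde\theta^{c'}_j),$$

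and $c'$ is still a witness.

*Step 3: Conclusion.* By the induction hypothesis, every $\tilde\sigma^c_g$ puts probability one on $b_g(\tilde\theta^c)$. Unless $g$ is an insider and $c$ is low, neither the lottery nor the best arm has changed, so the claim holds for $\sigma^c_g$. The remaining case is (B.1). $\square$

## Appendix C

**Proof of Proposition 1.** All agents are myopic. Arm 2 has a single type and pays zero. Arm 1 has type $\theta\in\{1,2\}$, which one use reveals. There are two groups, with $w_1=0.48$ and $w_2=0.52$. Arm 1 pays a member of group $g$ the amount $1$ if $\theta=g$ and $-1$ otherwise.

Let $\xi$ be an agent's prior log odds that $\theta$ matches her group. Within each group, $\xi$ has an everywhere positive density bounded by $1/60$. The probability that $\xi>0$ is $0.6$ in group 1 and $0.4$ in group 2. Assumptions 1 and 2 and the full support assumption hold.

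Fix an equilibrium. Let $X^g_t(\theta)$ be the mass of members of $g$ who have used arm 1 by the end of period $t$. For $t\ge1$,

$$m_t(1|1)=X^1_t(1)+X^2_t(1)-X^2_{t-1}(1),$$
$$m_t(1|2)=X^2_t(2)+X^1_t(2)-X^1_{t-1}(2).$$

Put $d_t=m_t(1|1)-m_t(1|2)$ and $e_t=X^1_t(1)-X^2_t(2)$. Period-zero meetings are uninformative. In both states, therefore,

$$X^1_0=0.24,\quad X^2_0=0.26,\quad X^1_1=0.384,\quad X^2_1=0.364.$$

So $e_1=0.02$ and $d_1=-0.02$.

The agents informed in period zero keep all shares in $[0.24,0.76]$. A period-$t$ meeting thus moves an uninformed agent's log odds by at most $5|d_t|$.

For $t\ge1$, an agent who first uses arm 1 in period $t+1$ must have had log odds in $[-5|d_t|,0]$ in period $t$. Given her meetings before $t$, this confines $\xi$ to an interval of length $5|d_t|$. Meetings are independent of $\xi$ in each state, so

$$0\le X^g_{t+1}(\theta)-X^g_t(\theta)\le|d_t|/10\quad\text{for all }g,\theta.$$

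Each of $e_{t+1}-e_t$ and $d_{t+1}-e_{t+1}$ is a difference of two such increments. Each is therefore at most $|d_t|/10$ in absolute value.

We claim that $e_t>0$ and $|d_t|\le2e_t$ for all $t\ge1$. This holds at $t=1$. If it holds at $t$, then

$$e_{t+1}\ge0.8\,e_t>0,\qquad |d_{t+1}|\le e_{t+1}+0.2\,e_t\le1.25\,e_{t+1}.$$

Consequently $X^2_t(2)<X^1_t(1)\le w_1$ for all $t\geq1$. In state 2, a mass of at least $w_2-w_1=0.04$ in group 2 never uses arm 1.

The proof needs only that $w_1<w_2$, that $|d_1|<2e_1$, that both masses exceed $0.4$, and that both densities are at most $1/50$. These conditions survive small changes in the masses, and changes in the densities that are small in the supremum and $L^1$ norms. $\square$

## Appendix D

**Proof of Lemma 5.** Fix a regular conditional distribution of $\theta$ given $\alpha$, and use it to define $\bar\sigma_i(k)=\mathrm E[\sigma_i(k|\theta)\mid\alpha]$. Almost surely, both $\sigma_i(k|\theta)$ and $\bar\sigma_i(k)$ integrate over $i$ to $\alpha_k$. For a Lipschitz function $f$, put

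$$\Gamma_i(f)=\mathrm E\sum_k\big(\sigma_i(k|\theta)-\bar\sigma_i(k)\big)f(z_k)=\sum_j\mathrm E^i\big[\bar\sigma_i(j)\big(f(z_K)-f(z_j)\big)\big].\tag{D.1}$$

The variables $f(z_k)$ are integrable and do not depend on $i$. The first expression and Fubini's theorem give

$$\int\Gamma_i(f)\,di=0.\tag{D.2}$$

We apply this identity twice.

First take $f(x)=x$. Adding the $\alpha$-measurable term $\bar\theta_k+\tau^i_k$ to $z_k$ does not change the first expression in (D.1). Since $\alpha$ is $\mathcal F_\infty$-measurable, we obtain, in the notation of Appendix A,

$$\Gamma_i(f)=\sum_j\mathrm E^i\big[\bar\sigma_i(j)\,(s^*_\infty-s_{j,\infty})\big]\ge0.$$

By (D.2), for almost every $i$ we have $s_{j,\infty}=s^*_\infty$ almost surely on $G_j=\{\bar\sigma_i(j)>0\}$.

Let $V=\mathrm E^i[s^*_\infty|\alpha]$. Conditioning on $\alpha$ shows that $\bar\theta_j+\tau^i_j\le V$, with equality on $G_j$. Moreover, $\bar\sigma_i(K)>0$ almost surely, because $\bar\sigma_i$ is the conditional law of $K$ given $\alpha$. It follows that $K$ maximizes $\bar\theta_j+\tau^i_j$, and that

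$$\mathrm E^i[z_j|\mathcal F_\infty]=s^*_\infty-V=z_K\quad\text{on }G_j.\tag{D.3}$$

Next take the strictly concave function $f(x)=-\sqrt{1+x^2}$. The variable $\bar\sigma_i(j)f'(z_K)$ is bounded, is $\mathcal F_\infty$-measurable, and vanishes off $G_j$. By (D.3), its product with $z_j-z_K$ has mean zero. Hence

$$\Gamma_i(f)=\sum_j\mathrm E^i\Big[\bar\sigma_i(j)\big(f(z_K)+f'(z_K)(z_j-z_K)-f(z_j)\big)\Big].$$

The inner bracket is nonnegative and vanishes only if $z_j=z_K$. By (D.2), for almost every $i$ we have $z_j=z_K$ almost surely on $G_j$.

On $G_j$ we also have $\bar\theta_j+\tau^i_j=V=\bar\theta_K+\tau^i_K$. Adding the two equalities gives $\theta_j+\tau^i_j=\theta_K+\tau^i_K$. Ties have probability zero, so $K=j$ almost surely on $G_j$.

The events $G_j$ are determined by $\alpha$ and cover almost all states. Setting $k_i(\alpha)=\min\{j:\bar\sigma_i(j)>0\}$ completes the proof. $\square$
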